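\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Null}{\mathsf{Null}}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\Nat}{\mathsf{Nat}}
\newcommand{\Rat}{\mathsf{Rat}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Maybe}{\mathsf{Maybe}}
\newcommand{\List}[1]{\mathsf{List}\,#1}
\newcommand{\LV}{\mathsf{L}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\unknown}{\mathsf{unknown}}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\chk}{\mathit{check}}
\newcommand{\co}[2]{\mathit{co}_{#1\to#2}}
\newcommand{\sem}[2]{[\![#1]\!]_{#2}}
\newcommand{\gd}[3]{\langle #1 \mid #2\rangle_{#3}}
\newcommand{\enc}[5]{#1 \vdash #2 \leadsto #3 : #4 \mid #5}
\newcommand{\enct}[5]{#1 \vdash #2 \leadsto_{#3} #4 \mid #5}

\title[Erasing the Wrappers]{Erasing the Wrappers: A Simpler Soundness Proof
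for the SMT-LIB Backend of Compositional Symbolic Execution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tamil Kumaran, L\"o\"ow and Gardner encode the dynamically typed, partial
expressions of compositional symbolic execution into SMT-LIB, and prove the
resulting satisfiability check sound for both verification and bug-finding. We
give a simpler, self-contained proof of this theorem, in two steps. (1)~Up to
isomorphism, the constructors that wrap dynamic values are set inclusions. The
relation between source and SMT values thus becomes equality, and every coercion
becomes an identity guarded by a membership test. (2)~One equation, proved by one
induction on evaluation, then gives both directions of soundness and also a model
of the recursive definitions. As in the original, logical functions must be
encodable and valid (preconditions terminate, and bodies return values under
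them), datatype values are finite, and the solver is assumed correct. Where the
published definitions list only representative operator and ill-typing rules, we
treat general schemes that contain them. The proof is not mechanised.
\end{abstract}

\maketitle

\section{Introduction}

A compositional symbolic execution (CSE) engine asks an SMT solver whether its
path conditions are satisfiable. Over-approximate (OX) verification relies on the
answer $\unsat$, which lets it discard a path. Under-approximate (UX) bug-finding
relies on the answer $\sat$, which lets it report one. Tamil Kumaran, L\"o\"ow and
Gardner~\cite{TLG} justify both uses for a language with dynamic types, partial
operators, algebraic data types (ADTs) and recursive logical functions. They
define a check $\chk_\Gamma(e)$ that encodes an expression $e$ into
SMT-LIB~\cite{SMTLIB}, optimising with a typing environment $\Gamma$. The central
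result of their backend, which they identify as their main contribution, is
\emph{Satisfiability Check Soundness}~\cite[Sec.~6.5]{TLG}:
\begin{quote}
If the logical functions are valid and encodable and the solver is correct, then
$\unsat$ means that no interpretation respecting $\Gamma$ makes $e$ true, and
$\sat$ means that some such interpretation does.
\end{quote}
Any proof of this theorem has two gaps to bridge. We describe them and then state
our contributions.

\subsection{The Representation Gap}

One source value has many SMT representations. A list of naturals may appear as a
sequence of integers, as a sequence of wrapped integers, or as the latter inside
one or two further wrappers. The encoder converts between these by coercions,
which can fail and can traverse nested lists. The SMT sorts also contain elements,
such as $-1$, that represent no source value.

\paragraph{Previous work.} The proof in~\cite{TLG} relates source and SMT values
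by a relation $\simeq$, defined by cases on sorts and lifted to valuations. Its
invariant is a pair of implications about $\simeq$, one for OX and one for UX.
They are proved simultaneously, because a type test turns an error into $\false$,
so that one direction calls on the other. The final theorem then converts
interpretations into related valuations and back.

\subsection{The Recursion Gap}

A recursive function reaches the solver as a quantified equation. For UX,
\emph{every} solution of the equations must agree with evaluation. For OX,
\emph{some} solution must exist.

\paragraph{Previous work.} In~\cite{TLG}, the first fact comes from an induction
on evaluation carried out inside a model of the equations. Since that induction
presupposes a model, the second fact is a separate lemma, \emph{Model Existence}.
The paper sketches the induction and leaves the lemma to its Rocq development. We
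know of no other proof of the theorem.

\subsection{Contributions}

We prove the theorem for the same encoding and under the same assumptions, using
no result of~\cite{TLG}.

\smallskip\noindent
\textbf{No relation on values (Sec.~\ref{sec:transparent}).} We rename the
elements of an SMT structure once, so that its wrappers become inclusions. A
source value then \emph{is} each of its representations, and a source
interpretation \emph{is} an SMT valuation.

\smallskip\noindent
\textbf{One equation and one induction (Sec.~\ref{sec:soundness}).} We replace the
two implications by an equation. We prove it under a hypothesis met both by models
of the definitions and by the structure that interprets each function by
evaluation. The same induction therefore shows that this structure is a model.

\smallskip\noindent
The \emph{Expression Encoding Soundness}, \emph{Model Existence} and \emph{State
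Check Soundness} results of~\cite{TLG} follow as corollaries. Its frontend theorems
are a separate matter, which we do not revisit. We work from the published
definitions. These print only representative rules for operators and ill-typing,
so we prove the theorem for schemes that include all the printed rules. We have
not examined the Rocq development: our comparison is with the structure of the
published argument, not with the size of its proof scripts.

\section{Overview}

Suppose $\Gamma$ says that $x$ is a list of naturals and says nothing about $y$.
The expression $x=y$ is encoded as the term
\[
  \sy{in}_{\List\Val}(\sy{map}(\lambda z.\,\sy{in}_{\Nat}(z),\,x))
  = \sy{getSome}(y)
  \qquad\text{with side condition}\qquad \sy{isSome}(y).
\]
The wrappers $\sy{in}_{\Nat}$ and $\sy{in}_{\List\Val}$ carry no information, since
one can tell a number from a list by looking at it. If we delete all wrappers from
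all elements of a structure, we obtain an isomorphic structure. There the term
above says $x=y$, and the side condition says that $y$ is defined. This is exactly
the source semantics.

In general, the source and SMT sides then take values in the same set, and
correctness of a term $t$ with side condition $\varphi$ can be stated as
\[
  \text{result of $e$} \;=\;
  \begin{cases}
    \text{value of $t$} & \text{if $\varphi$ holds,}\\
    \text{error} & \text{otherwise.}
  \end{cases}
\]
Sec.~\ref{sec:background} only recalls definitions. The whole proof is in
Secs.~\ref{sec:transparent} and~\ref{sec:soundness}.

\section{Background: The Language and Its Encoding}
\label{sec:background}

The definitions in this section are those of~\cite[Secs.~3--6, Apps.~B--C]{TLG},
in a more compact notation. In particular, we write a set of side conditions as
its conjunction.

\subsection{Source Language}

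\paragraph{Types and values.} Fix finitely many constructor declarations
$c(\vec\tau):\delta$. Types and base types are
\[
  \tau ::= \Val \mid \beta \mid \List\tau
  \qquad\qquad
  \beta ::= \Null \mid \Bool \mid \Nat \mid \Rat \mid \Str \mid \delta .
\]
A type is \emph{well formed} if it mentions only declared ADTs $\delta$. All types
in declarations are well formed, and every declared ADT has a value. Write $\LV$
for $\List\Val$. A \emph{kind} $\kappa$ is $\LV$ or a well-formed base type.

The sets $V_\tau$ of values are defined inductively. For the first five base types
they consist of $\sy{null}$, the Booleans, the naturals, the positive rationals and
the strings. Numbers are tagged, so these sets are disjoint. The set
$V_{\List\tau}$ consists of the finite lists over $V_\tau$, and $V_\delta$ of the
trees $c(\vec v)$ with $c(\vec\tau):\delta$ and $\vec v\in V_{\vec\tau}$. The set
$V=V_\Val$ is the disjoint union of the $V_\kappa$. A malformed type has no values.

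A \emph{result} is a value or the error $\bot$. An \emph{interpretation} $\theta$
maps variables to results, and is $\bot$ at all but finitely many of them. A
\emph{typing environment} $\Gamma$ is a finite map from variables to types, and
$\theta\models\Gamma$ means that $\theta(x)\in V_\tau$ for all $x:\tau\in\Gamma$.

\paragraph{Expressions.} The grammar is
\[
  e ::= x \mid o(\vec e) \mid f(\vec e) \mid e=e \mid e\in\tau
     \mid e\ \sy{is}\ c \mid \sy{match}_\delta\ e\ \{p_i\to e_i\}_i .
\]
A pattern $p_i$ is a variable, or a constructor of $\delta$ applied to variables.
An \emph{operator} $o:\vec\tau\to\tau$ denotes a partial function $\bar o$ from
$V_{\vec\tau}$ to $V_\tau$. Literals, list formation and constructors count as
operators (Fig.~\ref{fig:operators}), and a compound literal is read as the
expression that builds it. Each of the finitely many \emph{logical functions}
$f:\vec\tau\to\tau$ has parameters $\vec x$, a precondition and a body. The last
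two have their free variables among $\vec x$ and may call any logical function.

Evaluation $\sem e\theta=r$ is a deterministic big-step relation.
\begin{itemize}
\item A variable $x$ gives $\theta(x)$.
\item An application gives $\bot$ if its head is undeclared, its arity is wrong,
  or the result of some $e_i$ is outside $V_{\tau_i}$. Otherwise let $\vec v$ be
  the results of the operands. Then $o(\vec e)$ gives $\bar o(\vec v)$, or $\bot$
  if this is undefined. Equality is evaluated as an operator
  $\Val,\Val\to\Bool$.
\item A call $f(\vec e)$ goes on to evaluate the precondition under
  $\{\vec x\mapsto\vec v\}$ and, if that gives $\true$, the body. It returns the
  result of the body if this is in $V_\tau$, and $\bot$ in all other cases.
\item The test $e\in\tau$ says whether the result of $e$ is in $V_\tau$, and
  $e\ \sy{is}\ c$ whether it is built by $c$. Both give $\false$ on $\bot$.
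\item A match continues with the first branch whose pattern fits the scrutinee,
  binding the pattern's variables. It gives $\bot$ if the scrutinee is outside
  $V_\delta$ or no pattern fits.
\end{itemize}

\paragraph{Validity.} The logical functions are \emph{valid} if, for each $f$ and
$\vec v\in V_{\vec\tau}$, the precondition has a result under
$\{\vec x\mapsto\vec v\}$, and the body gives a value in $V_\tau$ whenever that
result is $\true$. We write $P_f\subseteq V_{\vec\tau}$ for the set of arguments on
which it is $\true$, and $\bar f:P_f\to V_\tau$ for the function that the body
computes. Under validity a call terminates once its operands do, so every
expression has a result, by induction on its syntax.

\subsection{Background Theory}

We let each well-formed type also name its SMT sort. Thus $\Bool$, $\Nat$, $\Rat$
and $\Str$ name the sorts of Booleans, \emph{integers}, \emph{reals} and strings,
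and $\List\tau$ names the sort of sequences over $\tau$. The other sorts are
datatypes:
\begin{itemize}
\item $\Null$ has the single constant $\sy{null}$, and $\delta$ has its declared
  constructors $c$, with testers $\sy{is}_c$ and selectors $\sy{sel}_{c,i}$;
\item $\Val$ has a constructor $\sy{in}_\kappa:\kappa\to\Val$ for each kind, with
  tester $\sy{is}_\kappa$ and selector $\sy{out}_\kappa$;
\item one further sort, $\Maybe$, has constructors $\sy{none}$ and
  $\sy{some}:\Val\to\Maybe$, the latter with tester $\sy{isSome}$ and selector
  $\sy{getSome}$.
\end{itemize}
We call $\sy{in}_\kappa$ and $\sy{some}$ \emph{wrappers}. A variable $x$ has sort
$\Gamma(x)$, or $\Maybe$ if $x\notin\operatorname{dom}\Gamma$. The signature also
has uninterpreted predicates $R_\Nat,R_\Rat,R_\Val,R_\delta$ on the sorts they
name. For each logical function it has uninterpreted symbols
$f,\sy{any}_f:\vec\tau\to\tau$ and $\sy{pre}_f:\vec\tau\to\Bool$.

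A \emph{structure} gives the built-in sorts and operations their standard meanings
and interprets datatypes as sets of finite trees.\footnote{The trees are finite
also where they pass through sequences. The theorem itself needs this reading,
since otherwise $x=[x]$ could have an SMT model. For reasoning about nested
datatypes in general, see~\cite{Hakak}.} It chooses freely the uninterpreted
symbols, and the values of division by zero, of out-of-range $\sy{nth}$, and of
selectors on the wrong constructor. The solver is \emph{correct} if, on
well-sorted queries, it answers $\sat$ only when some structure and valuation
satisfy the query, and $\unsat$ only when none do.

We use the following abbreviations, in which $\sy{has}_\tau$ applies to terms of
sort $\Val$:
\begin{gather*}
  \sy{all}(t,x.\psi) \;:=\;
    \forall i.\ 0\le i<\sy{len}(t)\Rightarrow\psi[\sy{nth}(t,i)/x],\\
  R_\Null(t),\ R_\Bool(t),\ R_\Str(t) := \true,\qquad
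  R_{\List\tau}(t) := \sy{all}(t,x.R_\tau(x)),\\
  \sy{has}_\Val(t):=\true,\qquad \sy{has}_\beta(t):=\sy{is}_\beta(t),\\
  \sy{has}_{\List\tau}(t):=\sy{is}_\LV(t)\wedge
    \sy{all}(\sy{out}_\LV(t),x.\sy{has}_\tau(x)).
\end{gather*}

\subsection{Expression Encoder}

\begin{figure}[t]
\small
\[
\begin{array}{@{}c|ll|l|l@{}}
 & \sigma & \tau & \co\sigma\tau(t) & \text{where } (t',\psi)= \\ \hline
1 & \tau & \tau & (t,\ \true) & \\
2 & \Maybe & \tau & (t',\ \sy{isSome}(t)\wedge\psi)
  & \co\Val\tau(\sy{getSome}(t))\\
3 & \beta & \Val & (\sy{in}_\beta(t),\ \true) & \\
4 & \Val & \beta & (\sy{out}_\beta(t),\ \sy{is}_\beta(t)) & \\
5 & \List{\sigma'} & \Val & (\sy{in}_\LV(\sy{map}(\lambda x.t',t)),\ \true)
  & \co{\sigma'}\Val(x)\\
6 & \Val & \List{\tau'} & (t',\ \sy{is}_\LV(t)\wedge\psi)
  & \co\LV{\List{\tau'}}(\sy{out}_\LV(t))\\
7 & \List{\sigma'} & \List{\tau'} & (\sy{map}(\lambda x.t',t),\ \sy{all}(t,x.\psi))
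  & \co{\sigma'}{\tau'}(x)
\end{array}
\]
\caption{Coercion of a term $t$ from sort $\sigma$ to type $\tau$, giving a term
and a side condition. The first matching row applies. If there is none, the
coercion is undefined.}
\label{fig:coercions}
\end{figure}

\begin{figure}[t]
\small
\[
\begin{array}{@{}l|l|l|l@{}}
o & \vec\tau\to\tau & \text{term } t_o(\vec t) & \text{guard } g_o(\vec t)\\ \hline
\text{primitive literal} & \to\beta & \text{the literal} & \\
\text{constructor } c & \vec\tau\to\delta & c(\vec t) & \\
{[e_1,\dots,e_n]} & \Val^n\to\LV
  & \sy{unit}(t_1)\cdots\sy{unit}(t_n)\cdot\sy{empty} & \\
e_1::e_2 & \Val,\LV\to\LV & \sy{unit}(t_1)\cdot t_2 & \\
\text{list membership} & \Val,\LV\to\Bool & \sy{contains}(t_2,\sy{unit}(t_1)) & \\
\text{length} & \LV\to\Nat & \sy{len}(t_1) & \\
\neg,\wedge,\vee & \text{on }\Bool & \text{the same operation} & \\
+,\times,<,\le & \text{on $\Nat$ or $\Rat$} & \text{the same operation} & \\
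\text{division},\ \mathrm{mod} & \text{on $\Nat$} & \sy{div},\ \sy{mod} & t_2\ne0\\
\text{division} & \text{on $\Rat$} & t_1/t_2 & t_2\ne0\\
\text{truncated subtraction} & \text{on }\Nat
  & \sy{ite}(t_1-t_2<0,\,0,\,t_1-t_2) & \\
\text{subtraction} & \text{on }\Rat & t_1-t_2 & t_2<t_1\\
\text{cast} & \Nat\to\Rat & \sy{to\_real}(t_1) & t_1>0
\end{array}
\]
\caption{Operators. A blank guard is $\true$, and $\cdot$ is concatenation. The
table contains every operator rule printed in~\cite{TLG}, completed with the
evident rules for connectives, comparisons and the remaining arithmetic.}
\label{fig:operators}
\end{figure}

The judgement $\enc\Gamma e t\sigma\varphi$ gives a term $t$ of sort $\sigma$ and a
side condition $\varphi$. If moreover $\co\sigma\tau(t)=(t',\psi)$
(Fig.~\ref{fig:coercions}), we write $\enct\Gamma e\tau{t'}{\varphi\wedge\psi}$ and
say that $e$ is encoded \emph{at} $\tau$. The rules are as follows.
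\begin{description}
\item[Variable.] The term is $x$, with side condition $\true$.
\item[Application.] Encode each $e_i$ at $\tau_i$ as $t_i\mid\varphi_i$. For an
  operator, the term is $t_o(\vec t)$, of sort $\tau$, with side condition
  $g_o(\vec t)\wedge\bigwedge_i\varphi_i$. For a call, use $f$ and $\sy{pre}_f$ in
  place of $t_o$ and $g_o$.
\item[Equality.] This is an application with term $t_1=t_2$ and guard $\true$. If
  both operands have the same sort $\sigma\ne\Maybe$, they are encoded at
  $\sigma$. Otherwise they are encoded at $\Val$.
\item[Type test.] If $\tau$ is malformed, the term is $\false$. Otherwise encode
  $e$ at $\Val$ as $t\mid\varphi$, and take $\varphi\wedge\sy{has}_\tau(t)$. The
  side condition is $\true$.
\item[Constructor test.] The term is $\false$ if $c$ is undeclared, or if $c$
  builds $\delta$ and the sort of $e$ has no coercion to $\delta$. Otherwise encode
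  $e$ at $\delta$ as $t\mid\varphi$, and take $\varphi\wedge\sy{is}_c(t)$. The side
  condition is $\true$.
\item[Match.] Encode the scrutinee at $\delta$ as $t_0\mid\varphi_0$. Encode branch
  $i$ at $\Val$ as $t_i\mid\varphi_i$, under $\Gamma$ updated with the types of its
  pattern variables. The term and the side condition are
  \begin{gather*}
    \sy{match}\ t_0\ \{(p_i\to t_i)_i,\ y\to\sy{in}_\Null(\sy{null})\},\\
    \varphi_0\wedge\sy{match}\ t_0\ \{(p_i\to\varphi_i)_i,\ y\to\false\}.
  \end{gather*}
\end{description}
For well-formed $\Gamma$ the output is well sorted: each rule uses a subterm at the
sort to which it was coerced, and the last branch makes each match exhaustive. Its
free variables are among those of $e$.

\subsection{Satisfiability Check}

\paragraph{Defining equations.} Under $\Gamma_f=\{\vec x:\vec\tau\}$, encode the
precondition of $f$ at $\Bool$ as $b_f\mid\psi_f$, and its body at $\tau$ with term
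$t_f$. We call the functions \emph{encodable} if these encodings exist, as they
must for the check to be defined.\footnote{In~\cite{TLG} this is ensured by
requiring preconditions and bodies to be gradually typed. The typing rules give
each operand a type consistent with the expected one, meaning that the two are
equal or one is $\Val$. By induction on typing, an expression of type $\tau$ is
encoded with sort $\tau$, $\Val$ or $\Maybe$, or with sort $\LV$ if $\tau$ is a list
type. Fig.~\ref{fig:coercions} coerces each of these sorts to every type consistent
with $\tau$, which gives the induction step.} The set $\Defs$ consists of the
universal closures of
\begin{equation}\label{eq:repr}
\begin{aligned}
  R_\Nat(x) &= (x\ge0), \\
  R_\Rat(x) &= (\exists n,d.\ d\ne0\wedge
     x=\sy{to\_real}(n)/\sy{to\_real}(d)\wedge x>0),\\
  R_\Val(x) &= \textstyle\bigvee_\kappa
     \bigl(\sy{is}_\kappa(x)\wedge R_\kappa(\sy{out}_\kappa(x))\bigr),\\
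  R_\delta(x) &= \textstyle\bigvee_{c(\vec\tau):\delta}
     \bigl(\sy{is}_c(x)\wedge\bigwedge_i R_{\tau_i}(\sy{sel}_{c,i}(x))\bigr),
\end{aligned}
\end{equation}
and, for each logical function,
\begin{equation}\label{eq:fun}
  \sy{pre}_f(\vec x)=
     \bigl(\textstyle\bigwedge_i R_{\tau_i}(x_i)\wedge\psi_f\wedge b_f\bigr),
  \qquad
  f(\vec x)=\sy{ite}(\sy{pre}_f(\vec x),\,t_f,\,\sy{any}_f(\vec x)).
\end{equation}

\paragraph{Ill-typing.} The judgement $\Gamma\dashv e:\tau$ detects some
expressions that cannot have a value of type $\tau$. The rules printed
in~\cite{TLG} are instances of four schemes, which derive it when:
\begin{enumerate}
\item[(a)] $\Gamma\dashv e:\tau'$ and $V_\tau\subseteq V_{\tau'}$;
\item[(b)] $V_\tau\cap V_{\tau'}=\emptyset$, where $e$ is a literal of type
  $\tau'$, a variable with $\Gamma(e)=\tau'$, or an application with result type
  $\tau'$;
\item[(c)] $e$ is an application with an undeclared head, the wrong arity, or an
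  operand such that $\Gamma\dashv e_i:\tau_i$;
\item[(d)] $e=[\vec e\,]$, $\tau=\List{\tau'}$ and $\Gamma\dashv e_i:\tau'$ for
  some $i$.
\end{enumerate}

\paragraph{The check.} The set $G$ of \emph{representability guards} contains
$R_\tau(x)$ for each $x:\tau\in\Gamma$, and
$\sy{isSome}(x)\Rightarrow R_\Val(\sy{getSome}(x))$ for each other free variable
of $e$. Taking the first case that applies,
\[
  \chk_\Gamma(e)=
  \begin{cases}
    \unsat & \text{if $\Gamma\dashv e:\Bool$ or $\Gamma$ has a malformed type,}\\
    \sy{solve}(\{t,\varphi\}\cup\Defs\cup G)
       & \text{if } \enct\Gamma e\Bool t\varphi,\\
    \unknown & \text{otherwise.}
  \end{cases}
\]

\section{Transparent Structures}
\label{sec:transparent}

For well-formed $\tau$, define $D_\tau$ exactly as $V_\tau$, but starting from all
integers at $\Nat$ and all reals at $\Rat$, again tagged. Put
$D_\Maybe=D_\Val\cup\{\bot\}$. Then $D_\Val$ is the disjoint union of the
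$D_\kappa$, and by induction on $\tau$,
\begin{equation}\label{eq:meet}
  D_\tau\subseteq D_\Val \qquad\text{and}\qquad V_\tau=V\cap D_\tau .
\end{equation}

Call a structure \emph{transparent} if each sort $\sigma$ has domain $D_\sigma$, the
wrappers are inclusions, $\sy{none}$ is $\bot$, and the user constructors and
built-in operations have their usual meanings. In such a structure $\sy{is}_\kappa$
and $\sy{isSome}$ test membership in $D_\kappa$ and $D_\Val$. Where these tests
succeed, $\sy{out}_\kappa$ and $\sy{getSome}$ are the identity.

\begin{lemma}[Erasure]\label{lem:erase}
Every structure is isomorphic to a transparent one.
\end{lemma}
\begin{proof}
\emph{Erase} a tree by deleting its wrappers and replacing $\sy{none}$ by $\bot$.
This maps the domain of $\sigma$ to $D_\sigma$. It is a bijection, because the
wrappers can be put back in exactly one way. Indeed, working down from the root,
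we know the sort expected at each position. At sort $\Val$ the subtree lies in
exactly one $D_\kappa$, which determines its wrapper, and at sort $\Maybe$ it is
either $\bot$ or in $D_\Val$.

Transport the structure along these bijections, by conjugation at the function
sorts used by $\sy{map}$. The wrappers become inclusions. Erasure fixes Booleans,
numbers and strings, and acts componentwise on sequences and user constructors, so
the operations on these keep their meanings.
\end{proof}

Isomorphisms preserve the values of terms, so from now on all structures are
transparent. By~\eqref{eq:meet}, an interpretation $\theta\models\Gamma$ is itself
a well-sorted valuation. Each row of Fig.~\ref{fig:operators} now just names the
source operation and its domain:
\begin{equation}\label{eq:prim}
  \text{for $\vec v\in V_{\vec\tau}$:\quad $g_o(\vec v)$ holds iff
  $\bar o(\vec v)$ is defined, and then $t_o(\vec v)=\bar o(\vec v)$.}
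\end{equation}
The same holds for equality. We use nothing else about the operators, so the table
may be extended by any rows satisfying~\eqref{eq:prim}.

\begin{lemma}[Coercions Are Identities]\label{lem:co}
Let $t$ have sort $\sigma$ and denote $u$.
\begin{enumerate}
\item If $\co\sigma\tau(t)=(t',\psi)$, then $\psi$ holds iff $u\in D_\tau$, and in
  that case $t'$ denotes $u$.
\item If $\sigma=\Val$, then $\sy{has}_\tau(t)$ holds iff $u\in D_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), induct on the rows of Fig.~\ref{fig:coercions}. Rows 1, 3 and 4 are
immediate. Rows 2 and 6 test membership in a superset of $D_\tau$, on which the
selector is the identity, and then recurse. Rows 5 and 7 work elementwise. A list
is in $D_{\List{\tau'}}$ iff all its elements are in $D_{\tau'}$, which is automatic
for $\tau'=\Val$, and then the mapped function fixes every element. Part (2) is the
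same elementwise observation, by induction on $\tau$.
\end{proof}

\begin{lemma}[Representability]\label{lem:repr}
Equations~\eqref{eq:repr} hold iff each $R_\tau$ tests membership in $V_\tau$.
\end{lemma}
\begin{proof}
The first two equations say so explicitly. The others determine $R_\delta$ at a
tree from the predicates at its proper subtrees, and then $R_\Val$ at that tree.
Trees are finite, so there is at most one solution. Membership in $V$ is a
solution, since a list or constructor tree is in $V$ iff its components are.
Conclude by~\eqref{eq:meet}.
\end{proof}

\section{Soundness of the Backend}
\label{sec:soundness}

Throughout this section the logical functions are valid and encodable. Call a
structure \emph{intended} if each $R_\tau$ tests membership in $V_\tau$ and, for
every $f$ and $\vec u\in D_{\vec\tau}$,
\begin{equation}\label{eq:intended}
  \sy{pre}_f(\vec u)\iff\vec u\in P_f,
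  \qquad
  f(\vec u)=
  \begin{cases}
    \bar f(\vec u) & \text{if }\vec u\in P_f,\\
    \sy{any}_f(\vec u) & \text{otherwise.}
  \end{cases}
\end{equation}
This is an explicit definition of uninterpreted symbols, and $\bar f$ takes values
in $V_\tau\subseteq D_\tau$. So intended structures exist. We do not yet know that
they satisfy $\Defs$.

\subsection{Exactness of the Expression Encoding}

Write $\gd t\varphi\theta$ for the value of $t$ under $\theta$ if $\varphi$ holds
under $\theta$, and for $\bot$ otherwise.

\begin{theorem}[Exactness]\label{thm:exact}
Take a transparent structure that is intended or satisfies $\Defs$. If
$\theta\models\Gamma$ and $\enc\Gamma e t\sigma\varphi$, then
\[
  \gd t\varphi\theta=\sem e\theta .
\]
\end{theorem}
\begin{proof}
Under either hypothesis the $R_\tau$ test membership in $V_\tau$, by
Lemma~\ref{lem:repr}. Say that $e$ is \emph{exact at} $\theta$ if the equation holds
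for all $\Gamma$ with $\theta\models\Gamma$ and all encodings of $e$ under $\Gamma$.
We first note two consequences of exactness.

\smallskip\noindent
(A) \emph{If $e$ is exact at $\theta\models\Gamma$ and
$\enct\Gamma e\tau{t'}{\varphi'}$, then $\varphi'$ holds iff
$\sem e\theta\in V_\tau$, and in that case $t'$ denotes $\sem e\theta$.}

Let $t\mid\varphi$ be the encoding before coercion. If $\varphi$ fails, then so does
$\varphi'$, and $\sem e\theta=\bot$. Otherwise $t$ denotes $\sem e\theta$, and we
apply Lemma~\ref{lem:co} and~\eqref{eq:meet}.

\smallskip\noindent
(B) \emph{Let $\vec u\in D_{\vec\tau}$. Suppose that the precondition of $f$ is
exact at $\{\vec x\mapsto\vec u\}$ if $\vec u\in V_{\vec\tau}$, and that the body is
exact there if $\vec u\in P_f$. Then \eqref{eq:fun} holds at $\vec u$ iff
\eqref{eq:intended} does.}

The $R_{\tau_i}$ say that $\vec u\in V_{\vec\tau}$. Given this, $\psi_f\wedge b_f$
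says by (A) that the precondition gives $\true$. So the right side of the first
equation in~\eqref{eq:fun} says $\vec u\in P_f$. For such $\vec u$, the term $t_f$
denotes $\bar f(\vec u)$, by (A) and validity. Substituting both facts
turns~\eqref{eq:fun} into~\eqref{eq:intended}.

\smallskip
We now prove that $e$ is exact at $\theta$, by induction on the evaluation of
$\sem e\theta$. By the induction hypothesis, (A) applies to every evaluation
contained in this one.

\emph{Variable.} Both sides are $\theta(x)$.

\emph{Operator.} If evaluation meets an operand whose result is outside
$V_{\tau_i}$, then $\varphi_i$ fails and both sides are $\bot$. Otherwise all
$\varphi_i$ hold, the $t_i$ denote the operand values $\vec v$,
and~\eqref{eq:prim} is the claim.

\emph{Equality.} This is the operator case. If the operands are encoded at their
common sort $\sigma$, exactness puts their results in $D_\sigma\cup\{\bot\}$, so
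requiring them to have type $\sigma$ is the same as requiring type $\Val$.

\emph{Call.} We argue as for an operator, with~\eqref{eq:intended} at $\vec v$ in
place of~\eqref{eq:prim}. In an intended structure, \eqref{eq:intended} is given.
In a model of $\Defs$ it follows from (B), because the evaluation of the call
contains that of the precondition and, if $\vec v\in P_f$, that of the body.

\emph{Tests.} By (A) and Lemma~\ref{lem:co}(2), $\varphi\wedge\sy{has}_\tau(t)$ says
that the operand's result is in $V\cap D_\tau=V_\tau$. By (A),
$\varphi\wedge\sy{is}_c(t)$ says that it is a value built by $c$. The constant
$\false$ is right for a malformed type or an undeclared constructor. It is also
right if the operand's sort $\sigma$ has no coercion to $\delta$. Then $\sigma$ is a
list type or another base type, and the result lies in $D_\sigma\cup\{\bot\}$, which
is disjoint from $V_\delta$.

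\emph{Match.} If the scrutinee's result is outside $V_\delta$, then $\varphi_0$
fails and both sides are $\bot$. Otherwise $t_0$ denotes that result, so both SMT
matches select the same branch as the source, with the same bindings. If no $p_i$
fits, the side condition is $\false$ and both sides are $\bot$. If branch $j$ is
selected, the updated interpretation satisfies the updated environment, and the
claim is (A) for $e_j$ at $\Val$.
\end{proof}

\begin{corollary}[Model Existence]\label{cor:model}
A transparent structure satisfies $\Defs$ iff it is intended. In particular,
$\Defs$ has a model.
\end{corollary}
\begin{proof}
Under either hypothesis, Theorem~\ref{thm:exact} makes every expression exact, so
(B) applies to every $f$ and $\vec u$. Lemma~\ref{lem:repr} deals with the
remaining equations.
\end{proof}

The original formulation of encoding soundness is a reading of the same equation.
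The relation $r\simeq u$ of~\cite[App.~C.5]{TLG} is equality on primitive values,
acts componentwise on lists and constructors, looks through wrappers, and relates
$\bot$ to $\sy{none}$. In other words, it says that $u$ erases to the result $r$.

\begin{corollary}[Expression Encoding Soundness]
Let $\theta\models\Gamma$, $\enc\Gamma e t\sigma\varphi$ and $r=\sem e\theta$. In any
model of $\Defs$, let $t$ denote $u$ under a valuation $\nu$ with $\theta\simeq\nu$
pointwise.
\begin{itemize}
\item[\textup{(OX)}] If $r\ne\bot$, then $\varphi$ holds under $\nu$ and
  $r\simeq u$.
\item[\textup{(UX)}] If $\varphi$ holds under $\nu$ and $r'\simeq u$, then $r'=r$.
\end{itemize}
\end{corollary}
\begin{proof}
After erasure, $\simeq$ is equality and $\nu=\theta$. Both claims then follow from
$\gd t\varphi\theta=r$.
\end{proof}

\subsection{Expression Satisfiability Check}

\begin{theorem}[Satisfiability Check Soundness]\label{thm:main}
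Let the logical functions be valid and encodable, and let the solver be correct.
For all $\Gamma$ and $e$:
\[
\begin{array}{r@{\quad}r@{\;\;\Rightarrow\;\;}l}
  \textup{(OX)} & \sem e\theta=\true\ \wedge\ \theta\models\Gamma
     & \chk_\Gamma(e)\in\{\sat,\unknown\},\\[2pt]
  \textup{(UX)} & \chk_\Gamma(e)=\sat
     & \exists\theta.\ \sem e\theta=\true\ \wedge\ \theta\models\Gamma.
\end{array}
\]
\end{theorem}
\begin{proof}
(OX) The first case of the check does not apply. Malformed types are empty, so
$\theta\models\Gamma$ makes $\Gamma$ well formed. Also, $\Gamma\dashv e':\tau$
implies $\sem{e'}\theta\notin V_\tau$, by induction on the rules. Case (a) is an
inclusion. In (b) the result is in $V_{\tau'}\cup\{\bot\}$, in (c) it is $\bot$, and
in (d) it is $\bot$ or a list with an element outside $V_{\tau'}$.

The third case returns $\unknown$. In the second, take an intended structure and
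the valuation $\theta$. They satisfy $\Defs$ by Corollary~\ref{cor:model}, they
satisfy $G$ because $\theta$ assigns only results, and they satisfy $t$ and
$\varphi$ by Theorem~\ref{thm:exact} and (A). The query is well sorted, so the
solver does not answer $\unsat$.

(UX) The answer came from the solver on a well-sorted query. So the query holds in
some structure under some valuation $\nu$, and by Lemma~\ref{lem:erase} we may take
the structure to be transparent. By Lemma~\ref{lem:repr}, $G$ says that
$\nu(x)\in V_\tau$ for $x:\tau\in\Gamma$, and that $\nu(x)$ is a result for the other
free variables of $e$. Let $\theta$ agree with $\nu$ on these variables and be
$\bot$ elsewhere. Then $\theta\models\Gamma$, and $t$ and $\varphi$ hold under
$\theta$. Theorem~\ref{thm:exact} and (A) give $\sem e\theta=\true$.
\end{proof}

Further ill-typing rules leave this proof unchanged, provided that they preserve
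the property $\sem{e'}\theta\notin V_\tau$.

\subsection{State Satisfiability and Entailment}

A symbolic state consists of a store, a memory, a multiset of folded predicates, a
path condition $\pi$ and an environment $\Gamma$. A \emph{model} of the state is an
interpretation $\theta\models\Gamma$ making $\pi$ true, together with concrete
realisations under $\theta$ of the first three components. The last two
realisations must be disjoint memories, and the empty multiset is realised by the
empty memory.

As in~\cite[Sec.~6.6]{TLG}, we are given an expression $s$ that is true under
$\theta$ exactly when the store and the memory each have a realisation. For the
store, it tests that every stored expression is in $\Val$. For the memory, it is
supplied by the memory model. The OX state check is $\chk_\Gamma(\pi\wedge s)$. The
UX state check is the same if there are no folded predicates, and $\unknown$
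otherwise. The entailment check accepts $e$ if $\chk_\Gamma$ answers $\unsat$ on
both $\pi\wedge\neg(e\in\Bool)$ and $\pi\wedge\neg e$.

\begin{corollary}[State Check Soundness]
Assume the hypotheses of Theorem~\ref{thm:main} and the stated property of $s$. If a
state has a model, the OX check does not answer $\unsat$. If the UX check answers
$\sat$, the state has a model. If the entailment check accepts $e$, then $e$ is true
in every model of the state.
\end{corollary}
\begin{proof}
A model makes $\pi\wedge s$ true, so (OX) gives the first claim. Without folded
predicates, any $\theta\models\Gamma$ making $\pi\wedge s$ true extends to a model,
so (UX) gives the second. If $e$ is not true in some model, its result there is
$\false$ or is not a Boolean. One of the two entailment queries is then true, and by
(OX) it is not answered $\unsat$.
\end{proof}

\section{Related Work}

\paragraph{CSE work.} The encoding and the soundness statements are due to Tamil
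Kumaran et al.~\cite{TLG}. So is the use of induction on evaluation to obtain
hypotheses for the precondition and body of a call. Our contribution is the
reorganisation of the proof around Lemma~\ref{lem:erase} and
Theorem~\ref{thm:exact}. Torek et al.~\cite{Torek} prove soundness of symbolic
execution with pure functions for a fragment of Viper and its gradual extension.
They record unfoldings in the path condition and do not model the encoding into the
solver.

\paragraph{Coercions and partiality.} Passing between injective coercions and
subset inclusions is a classical idea, found in the order-sorted algebra of Goguen
and Meseguer~\cite{GM}. Reynolds~\cite{Reynolds} similarly connects a typed
semantics with coercions to an untyped one. Lemma~\ref{lem:erase} applies this idea
to the present theory. Pairing a total term with a formula that says exactly when
it is defined is also standard, for example in CVC Lite~\cite{Berezin} and in
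well-definedness checking~\cite{Darvas}. Theorem~\ref{thm:exact} has that form.
Bierman et al.~\cite{Bierman} relate the operational semantics of a language with
type tests and recursion to an SMT semantics over a universal sort of values. With
only that sort for values, there are no coercions between typed representations to
remove.

\paragraph{Recursive definitions.} It is well known that terminating definitions
have a unique solution over a standard model; see Murali et
al.~\cite[Prop.~1]{Murali}, and Reynolds et al.~\cite{RBCT} for the role of such
definitions in SMT model finding. Corollary~\ref{cor:model} is the version needed
here. It does not follow by quoting that fact, because validity speaks of source
evaluation whereas the equations are about encoded terms. Connecting the two is the
content of Theorem~\ref{thm:exact}.

\section{Conclusion}

Once wrappers are erased, the encoder of~\cite{TLG} computes the source result
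itself, under a side condition that excludes errors. For valid and encodable
logical functions, one induction proves this. It yields a model of the definitions
and, given a correct solver, both directions of soundness. It remains to be seen
how much of the saving carries over to Rocq, where transport along an isomorphism
must be made explicit.

\section*{Disclosure of Use of AI in Research}

This paper was written by an AI system. Its proofs have not been machine-checked.

\end{document}
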